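\documentclass{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{statement}{Statement}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Consensus of Scalar Cooperative Agents with Varying Topology: A Short Proof by Order Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note simplifies the proof of a consensus theorem of Wu and corrects its statement. The theorem concerns scalar agents with bounded, non-negative couplings that depend on time and state, on a compact invariant set. It assumes that the graph accumulated along a solution over successive time windows of bounded length dominates a quasi-strongly connected graph determined by the state at the start of the window. We derive everything from one inequality between the sorted states at the two ends of a window. If the lower graph is continuous in the state, the diameter of the agents decays exponentially, at an explicit rate. For an arbitrary lower graph, it tends to zero uniformly, provided the flow maps over the windows are equicontinuous. The original statement omits this last condition, and a two-agent example shows that it is false without it.
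\end{abstract}

\begin{IEEEkeywords}
Nonlinear consensus, order statistics, varying topology
\end{IEEEkeywords}

\section{Introduction}

Agents that move toward their neighbors can reach agreement even if their network is disconnected at every instant. What matters is the connectivity gathered over time. In discrete time this principle was established by Tsitsiklis \emph{et al.} \cite{tba}, Jadbabaie \emph{et al.} \cite{jlm} and Moreau \cite{moreau05}. For linear systems in continuous time, Moreau \cite{moreau04} proved exponential consensus under a connectivity condition on the integrated couplings. Recent work gives explicit rates \cite{abr} and proofs by compactness \cite{bs}.

When the couplings depend on the state, the network is shaped by the solution itself. Lin \emph{et al.} \cite{lin} treated finitely many vector fields switching with a dwell time, and Manfredi and Angeli \cite{ma} gave a criterion for exponential consensus of non-monotone networks. Wu \cite{wu} recently used the Hilbert metric to study
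\begin{equation}\label{sys}
\dot x_i=\sum_{j\ne i}a_{ij}(t,x)(x_j-x_i),\quad i=1,\dots,n,
\end{equation}
where $x_i\in\mathbb R$ and the couplings $a_{ij}\ge0$ are only measurable in time. We recall the main assertion of that paper. Its two assumptions, one on regularity and one on connectivity, are written out in Section~\ref{sec:pre}.

\begin{statement}[Wu {\cite[Theorem 3]{wu}}]\label{st:wu}
Let \eqref{sys} satisfy Assumption~\ref{A1}, and let $D$ be compact and forward invariant. Suppose that the graph accumulated over each time window, starting from $x\in D$, dominates a quasi-strongly connected graph $B(x)$, as in Assumption~\ref{A2}. Then asymptotic consensus holds on $D$. If $B$ is continuous, consensus is exponential.
\end{statement}

The proof in \cite{wu} uses Euler schemes, approximation by simple functions, a family of cones, and a comparison of the Hilbert and Euclidean metrics. A further geometric argument addresses discontinuous $B$.

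The exponential part can also be approached by fixing a solution and using linear theory. The estimates in \cite{moreau04,abr} follow the influence of one fixed root, whereas here the root may change with the state. The shortest route we know that permits such changes has three steps. One bounds the transition matrices from below, proves that any two nodes have a common in-neighbor in a product of $n-1$ rooted graphs with self-loops \cite[Lemma 6]{cfn}, and applies Dobrushin's ergodicity coefficient. This requires a uniform lower bound on the weights, so it does not give the asymptotic part. The nonlinear convergence theorem of Lorenz and Lorenz \cite[Theorem 2.4]{ll} does not apply directly either. It assumes that every step shrinks the convex hull of the agents, which a single window need not do.

This note makes two contributions.
\begin{enumerate}
\item We reduce both parts to one inequality. Let $V_r(x)$ be the largest distance between two agents that are $r$ places apart in sorted order, so that $V_0=0$ and $V_{n-1}$ is the diameter. If one window takes $x$ to $y$, then
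\[
V_r(y)\le(1-\delta)V_{n-1}(x)+\delta V_{r-1}(x),
\]
where $\delta=\delta(x)>0$. For continuous $B$, iterating this gives exponential consensus under the hypotheses of Statement~\ref{st:wu}. For arbitrary $B$, taking an upper limit gives asymptotic consensus, provided the flow maps over the windows are equicontinuous. No transition matrix, graph product, ergodicity coefficient or cone is needed. Beyond existence and uniqueness of solutions, we use only Gr\"onwall's inequality and elementary compactness.

\item We show that the asymptotic part of Statement~\ref{st:wu} is false as printed, already for $n=2$, so some added hypothesis is unavoidable. Equicontinuity holds whenever the Lipschitz constant of the vector field is bounded in time, as it is in the applications in \cite[Examples 2 and 3]{wu}.
\end{enumerate}

Several ingredients come from earlier work. The diameter is the classical measure of disagreement \cite{moreau04}. Lemma~\ref{lem:window} is an estimate of a standard type, compare \cite[Proposition 9]{abr}, and the diagonal shift in its proof also appears in \cite{wu}. Sorting the agents was used for reciprocal interactions in \cite{ht,mg}. The counting step in Lemma~\ref{lem:rank} is a sorted form of the fact that, in a rooted graph, at least one of two disjoint non-empty sets has an incoming link. That fact underlies \cite[Lemma 6]{cfn} and the connection between rooted graphs and Sarymsakov matrices \cite{cma}. Passing to a limit state by equicontinuity follows \cite{ll}. To our knowledge, the inequality for the $V_r$ and the resulting proof are new.

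\emph{Organization:} Section~\ref{sec:pre} fixes the setting and estimates the motion over one window. Section~\ref{sec:main} proves the theorem, and Section~\ref{sec:counter} gives the counterexample.

\emph{Notations:} We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $\mathbf 1$ for the vector of ones. The solution through $x$ at time $s$ is $\phi(\cdot,s,x)$. The sorted entries of $x$ are $x_{(1)}\le\dots\le x_{(n)}$. A continuous function $\beta(a,t)$ is of class $\mathcal{KL}$ if it vanishes at $a=0$, increases strictly in $a$, and decreases to $0$ as $t\to\infty$.

\section{Preliminary Results}\label{sec:pre}

\subsection{Problem setting}

Let $n\ge2$, and write \eqref{sys} as $\dot x=A(t,x)x$, where $A$ has off-diagonal entries $a_{ij}\ge0$ and $A\mathbf 1=0$. We keep the regularity hypothesis of \cite{wu}.

\begin{assumption}\label{A1}
The matrix $A(t,x)$ is measurable in $t$. For each compact $K\subset\mathbb R^n$ there are a constant $C_K$ and a locally integrable function $k_K$ such that $|A(t,x)|\le C_K$ and
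\[
|A(t,x)x-A(t,y)y|\le k_K(t)|x-y|
\]
for all $x,y\in K$ and $t\ge0$.
\end{assumption}

This gives unique local Carath\'eodory solutions \cite[Section I.5]{hale}. Throughout, $D$ is a non-empty compact set that is \emph{forward invariant}: $\phi(t,s,D)\subseteq D$ for all $t\ge s\ge0$. Using Assumption~\ref{A1}, we fix $\lambda>0$ such that $A(t,x)+\lambda I$ has non-negative entries for all $t\ge0$ and $x\in D$.

\begin{definition}
The graph of a matrix $B$ with non-negative off-diagonal entries has a link $j\to i$ when $j\ne i$ and $B_{ij}>0$. We call $B$ \emph{quasi-strongly connected (QSC)} if this graph contains a spanning tree, with links directed away from its root.
\end{definition}

This includes the case in \cite[Definition 1]{wu}, where the root is linked directly to every other node.

\begin{definition}
Let $V(x)=\max_ix_i-\min_ix_i$. We say that \emph{asymptotic consensus} holds on $D$ if, for some $\beta$ of class $\mathcal{KL}$,
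\[
V(\phi(t,0,x))\le\beta(V(x),t),\quad x\in D,\ t\ge0.
\]
Consensus is \emph{exponential} if one can take $\beta(a,t)=Ce^{-\mu t}a$ with $C,\mu>0$.
\end{definition}

\begin{remark}
Invariance of $D$ is also part of \cite[Definition 2]{wu}. That definition bounds each $|x_i(t)-x_j(t)|$ in terms of $|x_i(0)-x_j(0)|$. The latter must be read as the initial diameter, since agents that start together can separate: take $\dot x_1=0$, $\dot x_2=x_1-x_2$, $\dot x_3=2(x_1-x_3)$ and $x(0)=(0,1,1)$. This reading agrees with the proof in \cite{wu}, which estimates $\ln(\max_ix_i/\min_ix_i)$, a quantity comparable to $V$ on compact subsets of the open positive orthant.
\end{remark}

\subsection{Rank spreads}

The diameter can miss the progress made in a time window. Take the chain $1\to2\to3$ and $x=(0,1,1)$, and activate first $2\to3$ and then $1\to2$. The result is $(0,\theta,1)$ with $0<\theta<1$. The diameter is unchanged, but the largest gap between consecutive agents has decreased. We therefore use all the \emph{rank spreads}
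\[
V_r(x)=\max_{1\le p\le n-r}\big(x_{(p+r)}-x_{(p)}\big),\quad r=0,\dots,n-1.
\]
They satisfy $0=V_0\le V_1\le\dots\le V_{n-1}=V$. Moving every entry by at most $\epsilon$ moves every $x_{(p)}$ by at most $\epsilon$, so each $V_r$ is Lipschitz.

\subsection{Accumulated graph}

The connectivity hypothesis of \cite[Theorem 3]{wu} is the following. As in that paper, it includes the existence of the integrals.

\begin{assumption}\label{A2}
There are times $0\le t_1<t_2<\cdots$ with $t_k\to\infty$ and $T:=\sup_k(t_{k+1}-t_k)<\infty$, and a QSC matrix $B(x)$ for each $x\in D$, such that
\begin{equation}\label{eq:acc}
\int_{t_k}^{t_{k+1}}a_{ij}(t,\phi(t,t_k,x))\,{\rm d}t\ge B_{ij}(x)
\end{equation}
for all $x\in D$, $k\ge1$ and $i\ne j$.
\end{assumption}

We call $[t_k,t_{k+1}]$ a \emph{window} and write $P_k=\phi(t_{k+1},t_k,\cdot)$. Define
\begin{equation}\label{eq:delta}
\delta(x)=e^{-\lambda T}\min\Big\{1,\ \max_{\mathcal T}\min_{(j\to i)\in\mathcal T}B_{ij}(x)\Big\},
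\end{equation}
where $\mathcal T$ runs over the finitely many directed spanning trees on $\{1,\dots,n\}$. Let $\mathcal T(x)$ attain the maximum. Since $B(x)$ is QSC, we have $0<\delta(x)<1$. If $B$ is continuous, so is $\delta$.

\begin{lemma}\label{lem:window}
Under Assumptions~\ref{A1} and~\ref{A2}, $V$ is non-increasing along solutions in $D$. Moreover, if $x\in D$, $y=P_k(x)$ and $\delta=\delta(x)$, then
\begin{equation}\label{eq:window}
(1-\delta)x_{(1)}+\delta x_j\le y_i\le(1-\delta)x_{(n)}+\delta x_j
\end{equation}
whenever $j=i$ or $j\to i$ is a link of $\mathcal T(x)$.
\end{lemma}

\begin{proof}
For $t\ge s$, put $u(t)=e^{\lambda(t-s)}(\phi(t,s,x)-x_{(1)}\mathbf 1)$. Then $u(s)\ge0$ and, with $A$ evaluated along the solution,
\[
\dot u=(A+\lambda I)u\quad\text{almost everywhere.}
\]
This matrix is non-negative with row sums $\lambda$. Hence $\nu=\max\{0,-u_1,\dots,-u_n\}$ satisfies $\nu(t)\le\lambda\int_s^t\nu$, and Gr\"onwall's inequality gives $\nu=0$. Thus $u\ge0$, and so $\dot u\ge0$.

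Now take $s=t_k$. Monotonicity gives $u_j(t)\ge x_j-x_{(1)}$ for all $j$. For $j\ne i$, integrating $\dot u_i\ge a_{ij}\,(x_j-x_{(1)})$ and using \eqref{eq:acc} gives
\[
u_i(t_{k+1})\ge B_{ij}(x)(x_j-x_{(1)}).
\]
Since $y_i-x_{(1)}\ge e^{-\lambda T}u_i(t_{k+1})$, the lower bound in \eqref{eq:window} follows both for $j=i$ and for the links of $\mathcal T(x)$. The same argument with $x_{(n)}\mathbf 1-\phi$ in place of $\phi-x_{(1)}\mathbf 1$ gives the upper bound. The two inequalities $u\ge0$ say that $\phi(t,s,x)\in[x_{(1)},x_{(n)}]^n$, so $V$ does not increase.
\end{proof}

\section{Main Results}\label{sec:main}

The next lemma turns \eqref{eq:window} into an inequality in which the tree no longer appears. Its proof, a count of the agents on either side of the root, is in the Appendix.

\begin{lemma}\label{lem:rank}
Let $x,y\in\mathbb R^n$ and $\delta\in[0,1]$. Suppose that \eqref{eq:window} holds for $j=i$ and for all links $j\to i$ of some spanning tree. Then
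\[
V_r(y)\le(1-\delta)V(x)+\delta V_{r-1}(x),\quad 1\le r\le n-1.
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Let $D$ be compact and forward invariant for \eqref{sys}, and let Assumptions~\ref{A1} and~\ref{A2} hold.
\begin{enumerate}
\item If the maps $P_k$ are equicontinuous on $D$, then asymptotic consensus holds on $D$. They are equicontinuous whenever
\begin{equation}\label{eq:lip}
\sup_k\int_{t_k}^{t_{k+1}}k_D(t)\,{\rm d}t<\infty.
\end{equation}
\item If $B$ is continuous on $D$, then exponential consensus holds on $D$, with no further condition on the $P_k$. Explicitly, $\delta_*:=\min_D\delta>0$, and for $x\in D$ and $t\ge0$,
\begin{equation}\label{eq:rate}
V(\phi(t,0,x))\le\big(1-\delta_*^{\,n-1}\big)^{\frac{t-t_1}{(n-1)T}-1}V(x).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:window} and~\ref{lem:rank},
\begin{equation}\label{eq:key}
V_r(P_k(x))\le(1-\delta(x))V(x)+\delta(x)V_{r-1}(x)
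\end{equation}
for all $x\in D$, $k\ge1$ and $1\le r\le n-1$.

\emph{Exponential consensus.} The function $\delta$ is positive and continuous on $D$, so $\delta_*>0$. Since $V_{r-1}\le V$, we may replace $\delta(x)$ by $\delta_*$ in \eqref{eq:key}. Along a solution $x(\cdot)$ in $D$ the diameter does not increase, so induction on $r$ gives
\[
V_r(x(t_{k+r}))\le(1-\delta_*^{\,r})V(x(t_k)),\quad 0\le r\le n-1.
\]
Indeed, $V_0=0$ and $(1-\delta_*)+\delta_*(1-\delta_*^{\,r-1})=1-\delta_*^{\,r}$. For $r=n-1$, this says that any $n-1$ consecutive windows multiply $V$ by at most $1-\delta_*^{\,n-1}$. Their total length is at most $(n-1)T$, and \eqref{eq:rate} follows.

\emph{Asymptotic consensus.} Under \eqref{eq:lip}, Gr\"onwall's inequality gives the $P_k$ a common Lipschitz constant on $D$. Now assume only equicontinuity, and put
\[
D_k=\phi(t_k,0,D),\qquad \gamma_r=\limsup_{k\to\infty}\ \sup_{D_k}V_r<\infty.
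\]
Fix $r\ge1$. Since $D_{k+1}=P_k(D_k)$, we can choose $k_l\to\infty$ and $z_l\in D_{k_l}$ with $V_r(P_{k_l}(z_l))\to\gamma_r$. By compactness we may assume $z_l\to z\in D$. Continuity gives $V_s(z)\le\gamma_s$ for every $s$, and equicontinuity gives $V_r(P_{k_l}(z))\to\gamma_r$. Applying \eqref{eq:key} at the single point $z$, we obtain
\[
\gamma_r\le(1-\delta(z))\gamma_{n-1}+\delta(z)\gamma_{r-1}.
\]
Thus $\gamma_{r-1}<\gamma_{n-1}$ implies $\gamma_r<\gamma_{n-1}$. If $\gamma_{n-1}$ were positive, induction from $\gamma_0=0$ would give $\gamma_{n-1}<\gamma_{n-1}$. Hence $\gamma_{n-1}=0$.

The non-increasing function $\sup_{x\in D}V(\phi(t,0,x))$ therefore tends to $0$. Bound it above by a continuous positive function $\omega(t)$ decreasing to $0$. Then $V(\phi(t,0,x))$ is at most both $V(x)$ and $\omega(t)$, so we may take $\beta(a,t)=\sqrt{a\,\omega(t)}$.
\end{proof}

\begin{remark}\label{rmk:tree}
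Both lemmas concern a single window. The proof is therefore unchanged if the tree and its root also depend on $k$, as long as \eqref{eq:window} holds with a $\delta(x)$ independent of $k$.
\end{remark}

A lower bound on the couplings that does not involve the state can be checked without solving the system.

\begin{corollary}\label{cor}
Let Assumption~\ref{A1} hold, let $D$ be compact and forward invariant, and let the times $t_k$ be as in Assumption~\ref{A2}. Suppose that $a_{ij}(t,x)\ge b_{ij}(t)\ge0$ on $D$, where the $b_{ij}$ are measurable. Suppose also that there is $\eta>0$ such that, for each $k$, the links $j\to i$ with $\int_{t_k}^{t_{k+1}}b_{ij}\ge\eta$ contain a spanning tree. Then exponential consensus holds on $D$.
\end{corollary}

\begin{proof}
Integrate $b_{ij}$ in place of $a_{ij}$ in the proof of Lemma~\ref{lem:window}. This gives \eqref{eq:window} with the constant $\delta=e^{-\lambda T}\min\{1,\eta\}$, and Remark~\ref{rmk:tree} applies.
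\end{proof}

\begin{example}
For a linear system with bounded measurable couplings $a_{ij}(t)\ge0$, take $b_{ij}=a_{ij}$. Every cube $[-R,R]^n$ is invariant by the positivity argument in Lemma~\ref{lem:window}, and $\delta$ does not depend on $R$. Corollary~\ref{cor} thus recovers the exponential convergence in \cite[Theorem 1]{moreau04}, without piecewise continuity or a fixed root.
\end{example}

\section{A Counterexample}\label{sec:counter}

The proof of the asymptotic part in \cite{wu} compares the images of two nearby states under a late window map, and treats the error bound as independent of the window. Local integrability of $k_D$ does not justify this, and the conclusion can fail.

\begin{proposition}
There is a system \eqref{sys} with $n=2$ that satisfies Assumptions~\ref{A1} and~\ref{A2} on the forward invariant set $D=[0,2]^2$ and has a solution in $D$ with $V(x(t))\to1$.
\end{proposition}

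\begin{proof}
Let $t_k=k$, $a_{12}=0$ and $a_{21}=\alpha(t,x_2-x_1)$, where
\[
\alpha(t,w)=\min\Big\{1,\ \frac1{1+e^t}+\big|e^t(w-1)-1\big|\Big\}.
\]
This function is continuous, takes values in $(0,1]$, and is $e^t$-Lipschitz in $w$. So Assumption~\ref{A1} holds, with $k_K(t)$ a multiple of $e^t$. Agent $1$ is at rest and agent $2$ moves toward it, so $D$ is invariant. The difference $w=x_2-x_1$ obeys $\dot w=-\alpha(t,w)w$. Substitution shows that $x(t)=(0,1+e^{-t})$ is a solution, and its diameter tends to $1$.

It remains to check \eqref{eq:acc}. Let $I_k(w_0)>0$ be the integral of $\alpha$ over $[k,k+1]$ along the solution with $w(k)=w_0$. Observe that $\alpha(t,w)=1$ if $w\le1$ or $w\ge1+2e^{-t}$.

If $w_0\le1$, then $w(t)\le1$ throughout, so $I_k(w_0)=1$. If $w_0>1$, choose $\tau\in(0,1]$ with $w_0e^{-\tau}>1$. For all large $k$ and all $t\in[k,k+\tau]$,
\[
w(t)\ge w_0e^{-\tau}\ge1+2e^{-t},
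\]
so $I_k(w_0)\ge\tau$. In both cases $\inf_kI_k(w_0)>0$. Therefore $B_{12}=0$ and $B_{21}(x)=\inf_kI_k(x_2-x_1)$ define a QSC graph satisfying \eqref{eq:acc}.
\end{proof}

\begin{remark}
In \cite[Corollary 1]{wu}, the state in \eqref{eq:acc} is held fixed during the integration. That condition is also insufficient, which is why Corollary~\ref{cor} takes a different form. Let $n=3$, $\xi(t)=\frac12+\frac14\sin t$, and
\[
a_{23}=\xi+\dot\xi,\quad a_{21}=1-a_{23},\quad a_{31}=(x_2-\xi)^2,
\]
with all other couplings zero. For fixed $x$, the integrals of $a_{21}$ and $a_{31}$ over a period are at least $\pi$ and $\pi/16$, respectively. These bounds define a constant QSC graph, yet $(0,\xi(t),1)$ is a solution.
\end{remark}

\section{Conclusion}

One window need not reduce the diameter, but it bounds each rank spread by an average of the diameter and the preceding spread. Under Assumptions~\ref{A1} and~\ref{A2} on a compact invariant set, this gives exponential consensus when $B$ is continuous and asymptotic consensus when the window maps are equicontinuous. If both conditions are dropped, consensus can fail.

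\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Number the agents so that $x_1\le\dots\le x_n$, and write \eqref{eq:window} as $L_j\le y_i\le U_j$. Both $L_j$ and $U_j$ are non-decreasing in $j$. Fix ranks $p$ and $q=p+r$. Taking $j=i$ shows that agents $1,\dots,q$ end at or below $U_q$, and agents $p,\dots,n$ end at or above $L_p$. Hence
\[
y_{(q)}\le U_q,\qquad y_{(p)}\ge L_p.
\]
Since $p<q$, the root $c$ of the tree satisfies $c<q$ or $c>p$.

If $c<q$, the tree has a link from some $j<q$ to some $i\ge q$. The $q$ agents $1,\dots,q-1,i$ then end at or below $U_{q-1}$, so $y_{(q)}\le U_{q-1}$.

If $c>p$, it has a link from some $j>p$ to some $i\le p$. The $n-p+1$ agents $i,p+1,\dots,n$ then end at or above $L_{p+1}$, so $y_{(p)}\ge L_{p+1}$.

In either case,
\begin{align*}
y_{(q)}-y_{(p)}&\le\max\{U_{q-1}-L_p,\ U_q-L_{p+1}\}\\
&\le(1-\delta)V(x)+\delta V_{r-1}(x).
\end{align*}
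Maximizing over $p$ proves the lemma.
\end{proof}

\end{document}
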